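\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Cj}{\mathsf{C}_{\mathrm{joint}}}
\newcommand{\Cs}{\mathsf{C}_{\mathrm{sep}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
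\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\title{The Price of Separating Multiuser Detection from Decoding: Bounds for Every Channel Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the rate lost in a real Gaussian vector multiple-access channel when joint decoding is replaced by symbol-by-symbol multiuser detection and independent single-user decoders. The inputs are memoryless and subject to average power constraints, time sharing is allowed, and the complexity of the detector is not restricted. With Gaussian inputs the loss can grow without bound with the signal-to-noise ratio (SNR). It is shown that inputs adapted to the channel matrix remove this effect. For every matrix with $K$ users and $L$ dimensions, every point of the capacity region is achieved to within an average of $\log_2 3$ bits per user, using shaped pulse-amplitude modulation and hard decisions. The sum capacity is achieved to within $\min(K,L)\log_2 5$ bits, and this order is optimal for $K,L\ge2$. No constant bound holds for all users at once: the smallest loss that can be guaranteed to each of them is $\frac12\log_2\frac{4\ln K}{\pi e}+o(1)$ bits as $K\to\infty$. Finally, for equal-power users with Gaussian random spreading at any load above one, inputs that do not depend on the spreading sequences make the large-system loss per chip vanish at high SNR.
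\end{abstract}

\section{Introduction}

A receiver that observes many coded streams through a linear channel has two tasks. It must resolve the interference among the streams, and it must correct errors within each of them. A common design assigns the tasks to different devices. A multiuser detector processes one symbol interval at a time and knows nothing about the codes. It feeds a bank of decoders, each of which knows one code and exchanges nothing with the others. This paper asks how much capacity such a design must give up.

\subsection{The Receiver or the Inputs?}

The question has been studied most closely for large randomly spread code-division multiple access (CDMA). Verd\'u and Shamai treated Gaussian inputs \cite{VS,SV}. Tanaka \cite{Tanaka} and M\"uller and Gerstacker \cite{MG} treated binary inputs. For an arbitrary fixed input distribution, Guo and Verd\'u \cite{GV} found by the replica method that separation costs
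\begin{equation}\label{e:gv}
\tfrac12(\eta-1-\ln\eta)
\end{equation}
nats per chip, where $\eta$ is the optimal multiuser efficiency. Their formula for joint decoding has since been proved under technical conditions \cite{RP,BKMMZ}.

For Gaussian inputs and more users than chips, \eqref{e:gv} diverges with the SNR. A fixed finite constellation is no remedy, because its rate saturates while the capacity does not. The numerical study in \cite{GV} ends with the observation that phase-shift keying can outperform Gaussian signaling by a wide margin under separate decoding. Thus \eqref{e:gv} measures the cost of separation for given inputs. The cost of the architecture itself is found only by optimizing the inputs and comparing with the true capacity.

We carry out this comparison for arbitrary channel matrices of finite size. The total loss is at most a universal constant per user, and for the sum capacity it is at most a universal constant per dimension. The loss of the worst-off user behaves differently. Its worst-case value grows as $\frac12\log\log K$, and we determine it up to a vanishing term.

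The closest earlier results concern discrete inputs with interference treated as noise. Dytso, Tuninetti and Devroye \cite{DTD} showed that this strategy is approximately optimal in the two-user Gaussian interference channel. Qiu, Huang and Yuan \cite{QHY} obtained, for the single-antenna multiple-access channel, a gap to the capacity region that does not depend on the number of users. Theorem~\ref{t:max} shows that no such guarantee to every user is possible in vector channels. Compute-and-forward and integer forcing \cite{OEN,ZNEG} also employ single-user decoders, and come within $\frac K2\log K$ of the sum capacity in the setting of \cite{OEN}. They decode combinations of codewords from nested lattice codes and then combine the results, so they are not separate in the present sense. Neither is successive cancellation of decoded codewords \cite{VG}. We know of no earlier bound on the loss of separate decoding that is linear in $K$ and valid for all matrices.

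\subsection{Decision Feedback vs.\ Optimized Spacings}

Two obstacles stand in the way of a constant gap. The first is error propagation. Cancellation of uncoded decisions is safe only if errors are rare among all $K$ symbols, and the required margin grows with $K$. The second is that a small error probability $\epsilon$ is not enough. Fano's inequality charges $\epsilon$ times the logarithm of the constellation size, which grows with the SNR.

We overcome the first obstacle by choosing the spacings of the constellations to minimize the rate given up plus a large multiple of the joint equivocation. At the minimum, \emph{every} user has a small error probability. Otherwise a randomly chosen coarser spacing for that user would lower the objective. The averaging in this step is a one-dimensional relative of the Minkowski--Hlawka argument \cite{Hlawka}.

We overcome the second obstacle by widening the spacings slightly and replacing each decision by a plurality vote under artificial noise. Forward and reverse hypercontractivity together then bound the entropy of the decision error, whatever the dimension and the constellation size. The use of reverse hypercontractivity to sharpen Fano's inequality is due to Liu, van Handel and Verd\'u \cite{LHV}, who applied it to converses. Related threshold effects were obtained from isoperimetry in \cite{TZ}, and the vote itself is known in machine learning as randomized smoothing \cite{CRK}.

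Section~\ref{s:model} defines the problem and states the results. Section~\ref{s:lat} reduces detection to a question about a Gaussian vector modulo a lattice. The achievability results and their converses are proved in Sections~\ref{s:ach} and \ref{s:conv}. Section~\ref{s:rand} treats random spreading, Section~\ref{s:cx} treats complex channels, and Section~\ref{s:end} concludes.

\section{Model and Summary of Results}\label{s:model}

\subsection{System Model}

From here on logarithms are natural. Rates are in nats per symbol interval and are not normalized by $L$. The channel is
\begin{equation}\label{e:ch}
\bY=\sum_{k=1}^K\bs_kX_k+\bN=\bS\bX+\bN,\qquad \bN\sim\cN(0,\bI_L),
\end{equation}
where $\bS\in\RR^{L\times K}$ and each user has average power at most one. The SNRs are absorbed in the columns $\bs_k$. Except in Theorem~\ref{t:rand}, $\bS$ is arbitrary and fixed, and the inputs may be designed for it.

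Let $\bS_T$ consist of the columns indexed by $T\subseteq\{1,\dots,K\}$, and put
\begin{equation}
f(T)=\tfrac12\log\det(\bI+\bS_T^\top\bS_T).
\end{equation}
The capacity region $\cC(\bS)$ is the set of $\bR\ge0$ with $\sum_{k\in T}R_k\le f(T)$ for all $T$. The sum capacity is $\Cj(\bS)=f(\{1,\dots,K\})$. With standard Gaussian inputs, the rates
\begin{equation}\label{e:vertex}
R_k=I(X_k;\bY\mid X_1,\dots,X_{k-1})
\end{equation}
form a \emph{corner point} of $\cC(\bS)$, and there is one for each ordering of the users. Every point of $\cC(\bS)$ is dominated by a convex combination of corner points \cite{TH}.

\subsection{Separate Decoding}

A \emph{signaling} is a pair $(Q,\bX)$, independent of $\bN$, such that $X_1,\dots,X_K$ are independent given $Q$ and $\Exp X_k^2\le1$. The variable $Q$ is a schedule known to all terminals. It accounts for time sharing, power control and dithering.

Suppose that the codebooks are drawn symbol by symbol from a signaling. A decoder that ignores the other codebooks then faces a memoryless channel with mutual information
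\begin{equation}\label{e:Ik}
I_k=I(X_k;\bY\mid Q).
\end{equation}
As in \cite{GV,MG}, we measure separate decoding by single-letter mutual informations, and we set $\Cs(\bS)=\sup\sum_kI_k$, the supremum being over all signalings.

Any detector output $\hat X_k$ computed from $(\bY,Q)$ satisfies $I(X_k;\hat X_k\mid Q)\le I_k$. Our converses bound $I_k$, so they cover every detector, including the posterior mean estimators of \cite{GV}. Our achievability results need only \emph{hard decisions}: $\hat X_k$ is a point of the current constellation of user $k$. A signaling is called \emph{shaped PAM} if, given $Q$, each $X_k$ takes values in an arithmetic progression with probabilities proportional to $e^{-x^2/2}$.

\subsection{Main Results}

The first result covers the whole capacity region.

\begin{theorem}\label{t:avg}
For every $\bS\in\RR^{L\times K}$ and every $\bR\in\cC(\bS)$, there are a shaped PAM signaling and hard decisions such that
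\begin{equation}
\sum_{k=1}^K\big[R_k-I(X_k;\hat X_k\mid Q)\big]^+\le K\log3 .
\end{equation}
Moreover, $\Prob\{\hat X_k\ne X_k\}<3\times10^{-4}$ for every $k$.
\end{theorem}

For the sum capacity, the number of users can be replaced by the effective dimension
\begin{equation}
\nu(\bS)=\mathsf{tr}\big\{\bS^\top\bS(\bI+\bS^\top\bS)^{-1}\big\}\le\min(K,L).
\end{equation}

\begin{theorem}\label{t:sum}
(a) For every $\bS$,
\begin{equation}
\Cj(\bS)-\Cs(\bS)\le\nu(\bS)\log5,
\end{equation}
and hard decisions suffice.

(b) There is a constant $c_0>0$ such that, for all $K,L\ge2$, some $\bS\in\RR^{L\times K}$ has $\Cj(\bS)-\Cs(\bS)\ge c_0\min(K,L)$.
\end{theorem}

In CDMA terms, separation costs less than $2.33$ bits per chip, for all spreading sequences, loads and received powers.

Theorem~\ref{t:avg} allows a few users to lose much more than the average. Let $\Delta_K$ be the infimum of the numbers $\Delta$ with the following property: for every $L$, every $\bS\in\RR^{L\times K}$ and every $\bR\in\cC(\bS)$, some signaling has $I_k\ge R_k-\Delta$ for all $k$.

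\begin{theorem}\label{t:max}
As $K\to\infty$,
\begin{equation}
\Delta_K=\frac12\log\frac{4\log K}{\pi e}+o(1).
\end{equation}
The upper bound is achieved by shaped PAM and hard decisions.
\end{theorem}

The last result returns to the large-system setting of \cite{GV}, in which the transmitters do not know $\bS$. At load $\beta>1$, Gaussian inputs with separate decoding saturate at $\frac\beta2\log\frac\beta{\beta-1}$ per chip, whereas the capacity grows as $\frac12\log\snr$ \cite{VS}. With suitable inputs, separation is asymptotically free in this regime.

\begin{theorem}\label{t:rand}
Let $\beta>1$ and $K=\lfloor\beta L\rfloor$, and let $\bS$ have i.i.d.\ $\cN(0,\snr/L)$ entries known to the receiver. There are signalings that depend only on $(K,\beta,\snr)$ for which the maximum-likelihood decisions satisfy
\begin{equation}
\lim_{\snr\to\infty}\limsup_{L\to\infty}\frac1L\Big[\Exp\,\Cj(\bS)-\sum_{k=1}^KI(X_k;\hat X_k\mid Q,\bS)\Big]=0 .
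\end{equation}
\end{theorem}

\section{Multiuser Detection and Lattices}\label{s:lat}

\subsection{Shaped PAM}

We use dithered lattice Gaussian signaling \cite{LB,CDL}, with a one-dimensional lattice for each user. Fix spacings $\bd\in(0,\infty)^K$ and let $\bD=\mathrm{diag}(\bd)$. Take
\begin{equation}
\bX\sim\cN(0,\bI),\qquad Q_k=X_k\bmod d_k\in[0,d_k),\qquad Q=(Q_1,\dots,Q_K).
\end{equation}
Given $Q$, the inputs are independent and $X_k\in Q_k+d_k\ZZ$, so this is a shaped PAM signaling. With $h$ denoting differential entropy,
\begin{equation}\label{e:HX}
H(X_k\mid Q)=h(X_k)-h(Q_k)\ge\log\big(\sqrt{2\pi e}/d_k\big).
\end{equation}

Let $\bG=\bI+\bS^\top\bS$. The linear minimum mean-square error estimate is $\bZ=\bG^{-1}\bS^\top\bY$. Its error
\begin{equation}
\bW=\bX-\bZ\sim\cN(0,\bG^{-1})
\end{equation}
is independent of $\bY$. The corner point \eqref{e:vertex} is therefore
\begin{equation}\label{e:sig}
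R_k=-\log\sigma_k,\qquad \sigma_k^2=\var(W_k\mid W_1,\dots,W_{k-1}).
\end{equation}
From $Q-\bZ$ the receiver learns $U_k=W_k\bmod d_k$ for every $k$. To detect $X_k$ is to recover $W_k$ from $\bU=(U_1,\dots,U_K)$.

It is convenient to describe a detector by the error it makes. Call a measurable $\kappa:\RR^K\to\ZZ$ an \emph{error map} for user $k$ and spacings $\bd$ if
\begin{equation}\label{e:equi}
\kappa(\bw+\bD\bz)=\kappa(\bw)+z_k\qquad\text{for all }\bw\in\RR^K,\ \bz\in\ZZ^K.
\end{equation}
Any estimate $\hat W_k(\bU)\in U_k+d_k\ZZ$ gives such a map, namely $(W_k-\hat W_k)/d_k$. Conversely, an error map defines the hard decision $\hat X_k=Q_k-d_k\,\kappa(Q-\bZ)$. Writing $\bX=Q+\bD\bz$ and using \eqref{e:equi}, we find $X_k-\hat X_k=d_k\,\kappa(\bW)$. Hence, by \eqref{e:HX},
\begin{equation}\label{e:rate}
I(X_k;\hat X_k\mid Q)\ge\log\frac{\sqrt{2\pi e}}{d_k}-H\big(\kappa(\bW)\big).
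\end{equation}

\subsection{Equivocation}

Given $\bU$, the vector $\bW$ is discrete. With $p$ denoting its density, define the equivocation
\begin{equation}
\cH(\bd)=H(\bW\mid\bU)=\Exp\log\frac{\sum_{\bz\in\ZZ^K}p(\bW+\bD\bz)}{p(\bW)} .
\end{equation}
On compact sets of spacings the numerator is uniformly bounded and continuous in $\bd$. The integrand thus lies between $0$ and a constant plus $\frac12\bW^\top\bG\bW$. By dominated convergence, $\cH$ is finite and continuous.

\begin{lemma}\label{l:start}
Let $t>0$ and $d_k^0=t\sigma_k$. Then
\begin{equation}
\cH(\bd^0)\le K\psi(t),\qquad\text{where}\quad\psi(t)=\frac{2\sqrt{2\pi}}{t\,(e^{t^2/8}-1)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $N\sim\cN(0,1)$. By the chain rule and \eqref{e:sig},
\[
\cH(\bd^0)\le\sum_kH(W_k\mid W_1,\dots,W_{k-1},U_k)=K\,H(N\mid N\bmod t).
\]
Furthermore,
\[
H(N\mid N\bmod t)=\Exp\log\Big(1+\sum_{n\ne0}e^{-ntN-n^2t^2/2}\Big)\le2\sum_{n\ge1}\Exp\log\big(1+e^{-ntN-n^2t^2/2}\big).
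\]
For $a>0$, the density of $aN+a^2/2$ at $x$ is at most $e^{x/2-a^2/8}/(a\sqrt{2\pi})$. Also $\int e^{x/2}\log(1+e^{-x})\,dx=2\pi$. The $n$th expectation is therefore at most $\sqrt{2\pi}\,e^{-n^2t^2/8}/(nt)\le\sqrt{2\pi}\,e^{-nt^2/8}/t$. Summing over $n$ completes the proof.
\end{IEEEproof}

\subsection{A Baseline: Decision Feedback}

Uncoded decision feedback, which is the nearest-plane algorithm \cite{Babai}, already comes within half a bit of Theorem~\ref{t:max}, and it runs in polynomial time.

\begin{proposition}\label{p:dfe}
For every $\bS$ and $\bR\in\cC(\bS)$, shaped PAM with decision feedback achieves $I(X_k;\hat X_k\mid Q)\ge R_k-\frac12\log\frac{8\log K}{\pi e}-o(1)$ for all $k$, where $o(1)$ depends only on $K$.
\end{proposition}

\begin{IEEEproof}
By time sharing, it suffices to treat \eqref{e:sig}. Take $d_k=t\sigma_k$ with $t^2=16\log K$. Write $W_k=\sum_{j<k}b_{kj}W_j+\sigma_k\xi_k$ with $\xi_k$ i.i.d.\ $\cN(0,1)$. Let $\hat W_k$ be the point of $U_k+d_k\ZZ$ nearest to $\sum_{j<k}b_{kj}\hat W_j$.

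The error $J_k=(W_k-\hat W_k)/d_k$ is the integer nearest to $\xi_k/t+\sum_{j<k}b_{kj}d_jJ_j/d_k$, and $\xi_k$ is independent of the earlier errors. Given those errors, $J_k$ has bounded variance and hence bounded entropy. The probability that one of them is nonzero is at most $K\,\Prob\{|\xi_1|\ge t/2\}=o(1/K)$. If they all vanish, the conditional probabilities $p_n$ of $J_k$ have entropy at most
\[
2\log\sum_n\sqrt{p_n}\le2\sum_{n\ne0}\sqrt{p_n}=O\big(t^{-1/2}e^{-t^2/16}\big)=o(1/K).
\]
Thus $H(J_k)\le H(J_1,\dots,J_K)=o(1)$, and \eqref{e:rate} applies.
\end{IEEEproof}

This scheme makes every user back off by about $\frac12\log\log K$. To prove Theorem~\ref{t:avg} we must keep $t$ constant. Lemma~\ref{l:start} then allows a joint equivocation proportional to $K$, and the same uncertainty could be charged to each of the $K$ users. The next section shows how to prevent this.

\section{Proofs of Achievability}\label{s:ach}

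\subsection{Choosing the Spacings}

\begin{lemma}\label{l:opt}
Let $t>0$, $\lambda\ge3$ and $\epsilon=\lambda^{-1}\log(4\lambda)<1$. There are spacings $d_k=t\sigma_ke^{x_k}$ with
\begin{equation}\label{e:x}
x_k\ge0,\qquad\sum_{k=1}^Kx_k\le\lambda K\psi(t),
\end{equation}
for which every user $k$ has an error map with $\Prob\{\kappa_k(\bW)=0\}\ge1-\epsilon$.
\end{lemma}

\begin{IEEEproof}
With $\bd^0$ as in Lemma~\ref{l:start}, let $\bd$ minimize
\begin{equation}
F(\bd)=\sum_{k=1}^K\log\frac{d_k}{d_k^0}+\lambda\cH(\bd)
\end{equation}
subject to $d_k\ge d_k^0$ for all $k$. A minimizer exists because $\cH$ is continuous and nonnegative. The inequality $F(\bd)\le F(\bd^0)$ gives \eqref{e:x}.

Fix $k$. We vary the spacing of user $k$ while holding the others fixed. Let $\bU'=(U_j)_{j\ne k}$. In the decomposition
\[
\cH(\bd)=H(W_k\mid U_k,\bU')+H(\bW\mid W_k,\bU'),
\]
the second term does not depend on $d_k$. Let $g$ be the conditional density of $W_k$ given $\bU'$, and put
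\[
\Sigma_\delta=\sum_{n\in\ZZ}g(W_k+n\delta).
\]
If user $k$ has spacing $\delta$, the first term equals $\Exp\log(\Sigma_\delta/g(W_k))$. Minimality therefore gives
\begin{equation}\label{e:loc}
0\le\log\frac{\delta}{d_k}+\lambda\,\Exp\log\frac{\Sigma_\delta}{\Sigma_{d_k}}\qquad\text{for all }\delta\ge d_k .
\end{equation}

Now draw $\delta$ uniformly from $[\lambda d_k,2\lambda d_k)$, independently of $\bW$. Then $\Exp\log(\delta/d_k)=\log(4\lambda/e)$. The substitution $y=n\delta$ gives
\[
\Exp\{\Sigma_\delta\mid\bW\}=g(W_k)+\frac1{\lambda d_k}\int g(W_k+y)\,\tau\Big(\frac{|y|}{\lambda d_k}\Big)dy,\qquad \tau(x)=\sum_{x/2<n\le x}\frac1n .
\]
If $j$ is the least integer above $x/2$, the sum defining $\tau(x)$ runs over a subset of $\{j,\dots,2j-1\}$. Hence $\tau\le1$, and
\begin{equation}\label{e:avg}
\Exp\{\Sigma_\delta\mid\bW\}\le g(W_k)+\frac1{\lambda d_k}.
\end{equation}
Folding the real line onto one period shows that
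\begin{equation}\label{e:fold}
\Exp\Big\{\frac1{\Sigma_{d_k}}\,\Big|\,\bU'\Big\}=\int\frac{g(w)}{\sum_ng(w+nd_k)}\,dw=d_k .
\end{equation}
Let $P_k=\Exp\{g(W_k)/\Sigma_{d_k}\}$. By \eqref{e:avg} and \eqref{e:fold}, $\Exp\{\Sigma_\delta/\Sigma_{d_k}\}\le P_k+1/\lambda$. Averaging \eqref{e:loc} over $\delta$ and applying Jensen's inequality, we obtain
\[
0\le\log\frac{4\lambda}e+\lambda\log\Big(P_k+\frac1\lambda\Big)\le\log(4\lambda)+\lambda(P_k-1).
\]
That is, $P_k\ge1-\epsilon$.

The ratio $g(W_k)/\Sigma_{d_k}$ is the conditional probability, given $\bU$, of the true value of $W_k$. The most probable value given $\bU$ is therefore correct with probability at least $P_k$. Let $\kappa_k$ be the error map of this estimate.
\end{IEEEproof}

In the language of \cite{GV}, $P_k$ is the probability that the retrochannel returns the symbol sent by user $k$.

\subsection{From Error Probability to Error Entropy}

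Let $0<\rho<1$ and let $\bW'$ be an independent copy of the centered Gaussian vector $\bW$. For a bounded measurable $u\ge0$, put $\bar u(\bw)=\Exp\,u(\rho\bw+\sqrt{1-\rho^2}\,\bW')$. We need the following cases of Nelson's hypercontractive inequality \cite{Nelson} and of Borell's reverse inequality \cite{Borell} (see also \cite{LHV}):
\begin{align}
\Exp\{\bar u(\bW)^{1+1/\rho}\}&\le\big(\Exp\{u(\bW)^{1+\rho}\}\big)^{1/\rho},\label{e:nelson}\\
\Exp\log\bar u(\bW)&\ge\frac1{1-\rho^2}\log\Exp\{u(\bW)^{1-\rho^2}\}.\label{e:borell}
\end{align}

\begin{lemma}\label{l:vote}
Let $\kappa:\RR^K\to\ZZ$ be measurable, with $p_0=\Prob\{\kappa(\bW)=0\}>0$. Put
\[
q_n(\bw)=\Prob\big\{\kappa(\rho\bw+\sqrt{1-\rho^2}\,\bW')=n\big\},
\]
and let $\tilde\kappa(\bw)$ be the least $n$ that maximizes $q_n(\bw)$. Then
\begin{equation}
H\big(\tilde\kappa(\bW)\big)\le\frac{\log(1/p_0)}{(1-\rho)^2},\qquad\Prob\{\tilde\kappa(\bW)\ne0\}\le2(1-p_0).
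\end{equation}
If $\kappa$ is an error map for user $k$ and spacings $\bd$, then $\tilde\kappa$ is one for user $k$ and spacings $\bd/\rho$.
\end{lemma}

\begin{IEEEproof}
Since $\sum_nq_n=1$, the maximizers form a finite nonempty set, so $\tilde\kappa$ is well defined. Under \eqref{e:equi} we have $q_{n+z_k}(\bw+\bD\bz/\rho)=q_n(\bw)$, which proves the last assertion. If $\tilde\kappa(\bW)\ne0$, then $1-q_0(\bW)\ge\frac12$. As $\Exp\,q_0(\bW)=p_0$, Markov's inequality gives the bound on the probability.

Write $J=\tilde\kappa(\bW)$, $r_n=\Prob\{J=n\}$, $p_n=\Prob\{\kappa(\bW)=n\}$ and $q^*=\max_nq_n(\bW)$. Suppose that $r_n>0$. Jensen's inequality, followed by \eqref{e:nelson} for the indicator of $\{\kappa=n\}$, gives
\[
\Big(1+\frac1\rho\Big)\Exp\{\log q^*\mid J=n\}\le\log\frac{\Exp\{q_n(\bW)^{1+1/\rho}\}}{r_n}\le\log\frac{p_n^{1/\rho}}{r_n}.
\]
Multiply by $-\rho r_n$ and use $r_n\log(r_n/p_n)\ge r_n-p_n$:
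\[
(1+\rho)\,r_n\,\Exp\Big\{\log\frac1{q^*}\,\Big|\,J=n\Big\}\ge r_n-p_n+(1-\rho)\,r_n\log\frac1{r_n}.
\]
The differences $r_n-p_n$, taken over those $n$ with $r_n>0$, have a nonnegative sum. Therefore
\[
(1-\rho)H(J)\le(1+\rho)\,\Exp\log\frac1{q^*}\le(1+\rho)\,\Exp\log\frac1{q_0(\bW)}\le\frac{\log(1/p_0)}{1-\rho},
\]
where the last step is \eqref{e:borell} for the indicator of $\{\kappa=0\}$.
\end{IEEEproof}

\subsection{Achievable Rates}

\begin{proposition}\label{p:main}
Let $t>0$, $\lambda\ge3$, $0<\rho<1$, $\epsilon=\lambda^{-1}\log(4\lambda)$ and
\begin{equation}
c=\log\frac{t}{\sqrt{2\pi e}}+\log\frac1\rho+\frac1{(1-\rho)^2}\log\frac1{1-\epsilon}.
\end{equation}
For every $\bS$ and $\bR\in\cC(\bS)$ there are a shaped PAM signaling, hard decisions, and numbers $x_k$ satisfying \eqref{e:x}, such that for all $k$
\begin{equation}
I(X_k;\hat X_k\mid Q)\ge R_k-c-x_k,\qquad\Prob\{\hat X_k\ne X_k\}\le2\epsilon .
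\end{equation}
\end{proposition}

\begin{IEEEproof}
For the corner point \eqref{e:sig}, take $\bd$ and $\kappa_k$ from Lemma~\ref{l:opt}. Transmit with spacings $\bd/\rho$ and detect with the maps $\tilde\kappa_k$ of Lemma~\ref{l:vote}. The claim then follows from \eqref{e:rate}. For general $\bR$, draw a corner point at random so that its mean dominates $\bR$, and include the choice in $Q$. The mutual informations, the error probabilities and the $x_k$ are all averaged.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:avg}]
Take $t=10.5$, $\lambda=10^5$ and $\rho=15/16$. Then $\epsilon<1.3\times10^{-4}$ and
\[
0<c<0.933+0.065+0.034=1.032 .
\]
Since $e^{t^2/8}-1>9.6\times10^5$ and $2\sqrt{2\pi}/t<0.48$, we have $\lambda\psi(t)<0.05$. The total loss is at most $\sum_k(c+x_k)<1.082\,K<K\log3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{t:max}]
For large $K$ take $\lambda=\log K$, $t^2=8\log(1+\lambda K)$ and $\rho=1-\epsilon^{1/3}$. Then $\max_kx_k\le\lambda K\psi(t)=2\sqrt{2\pi}/t\to0$. Also $\epsilon\to0$, so
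\[
c=\log\frac t{\sqrt{2\pi e}}+o(1)=\frac12\log\frac{4\log K}{\pi e}+o(1).
\]
None of these bounds depends on $L$, $\bS$ or $\bR$.
\end{IEEEproof}

\subsection{Selecting the Active Users}

\begin{IEEEproof}[Proof of Theorem~\ref{t:sum}(a)]
We schedule the users by a determinantal point process \cite{KT}. Let $Q$ include a random set $T$ with law
\[
P(T)=\frac{\det(\bS_T^\top\bS_T)}{\det\bG},
\]
where the empty determinant is one. These numbers sum to one by the expansion of $\det(\bI+\bS^\top\bS)$ in principal minors. The same expansion with user $k$ removed, together with Cramer's rule, gives
\[
\ell_k:=\Prob\{k\in T\}=1-(\bG^{-1})_{kk},\qquad\Exp|T|=\sum_k\ell_k=\nu(\bS).
\]
Given $T$, the users outside $T$ are silent, and user $k\in T$ transmits with power $1/\ell_k$. The average power constraints are met.

Apply Theorem~\ref{t:avg} to a corner point for the columns $\bs_k/\sqrt{\ell_k}$, $k\in T$. Dropping the identity matrix from the determinant, we see that the sum rate given $T$ is at least
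\[
\frac12\log\det(\bS_T^\top\bS_T)+\frac12\sum_{k\in T}\log\frac1{\ell_k}-|T|\log3 .
\]
The mean of this expression is
\[
\Cj(\bS)-\frac12H(T)+\frac12\sum_k\ell_k\log\frac1{\ell_k}-\nu(\bS)\log3 .
\]
Subadditivity of entropy and the inequality $-(1-\ell)\log(1-\ell)\le\ell$ give $H(T)\le\sum_k\ell_k\log(1/\ell_k)+\nu(\bS)$. The loss is thus at most $(\frac12+\log3)\,\nu(\bS)$, and $3\sqrt e<5$.
\end{IEEEproof}

\section{Proofs of the Converses}\label{s:conv}

\subsection{The Sum Rate}

\begin{IEEEproof}[Proof of Theorem~\ref{t:sum}(b)]
Let $\bS_0$ be a $2\times2$ matrix with $\|\bs_1\|^2=\|\bs_2\|^2=2$ and $\bs_1^\top\bs_2=1$. For independent inputs with variances $v_1,v_2$, put
\[
\Gamma=I(X_1;\bY)+I(X_2;\bY)-\tfrac5{16}(v_1+v_2-2).
\]
We may take the means to be zero. We claim that $\sup\Gamma<\frac12\log8=\Cj(\bS_0)$.

Let $D$ be the divergence of the law of $\bY$ from the Gaussian law with the same covariance. Since $I(X_1;\bY)+I(X_2;\bY)\le I(\bX;\bY)$,
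\[
\Gamma\le\Big[\tfrac12\log(1+2v_1+2v_2+3v_1v_2)-\tfrac5{16}(v_1+v_2-2)\Big]-D .
\]
The bracket is strictly concave, by strict concavity of $\log\det$, and tends to $-\infty$ at infinity. Its maximum is $\frac12\log8$, attained at $(1,1)$.

Suppose that $\Gamma\to\frac12\log8$ along some sequence of inputs. Then $(v_1,v_2)\to(1,1)$ and $D\to0$. By Pinsker's inequality, $\bY$ converges in law to $\cN(0,\bI+\bS_0\bS_0^\top)$. As $\bS_0$ is invertible, characteristic functions show that $\bX$ converges in law to $\cN(0,\bI)$. The chain rule gives, with $N\sim\cN(0,1)$,
\[
I(X_1;\bY)+I(X_2;\bY)=2I(\bX;\bY)-I(X_1;\sqrt2X_1+N)-I(X_2;\sqrt2X_2+N).
\]
Mutual information is lower semicontinuous under weak convergence. Hence $\limsup\Gamma\le\log8-\log3<\frac12\log8$, a contradiction.

Thus $\sup\Gamma=\Cj(\bS_0)-c_1$ for some $c_1>0$. Apply this bound conditionally on $Q$. The conditional variances have means at most one, so $\Cs(\bS_0)\le\Cj(\bS_0)-c_1$.

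Finally, let $\bS$ be block diagonal with $\lfloor\min(K,L)/2\rfloor$ copies of $\bS_0$, padded with zeros. The blocks are independent given $Q$, so each loses at least $c_1$. We can take $c_0=c_1/3$.
\end{IEEEproof}

\subsection{A Single-User Inequality}

Measure the spread of a probability measure $\mu$ on $\RR$ by
\begin{equation}
\chi(\mu)=\iint\big(1-e^{-(x-x')^2/2}\big)\mu(dx)\mu(dx')\in[0,1].
\end{equation}
If $\hat\mu$ is the characteristic function of $\mu$ and $N\sim\cN(0,1)$, then $\chi(\mu)=1-\Exp|\hat\mu(N)|^2$. Hence $\chi$ is concave. The next lemma limits the rate of any input whose posterior has small spread.

\begin{lemma}\label{l:scalar}
Let $V$ have variance $v<\infty$, let $Y=V+N$ with $N\sim\cN(0,1)$ independent of $V$, and let $\delta=\Exp\,\chi(P_{V|Y})$. For every $t>0$,
\begin{equation}\label{e:scalar}
I(V;Y)\le\frac12\log\Big(v+\frac{t^2}{12}\Big)-\log\frac t{\sqrt{2\pi e}}+\frac{2+t^2}4\Big(1+\sqrt{2\pi}\,t\,e^{t^2/8}\Big)\delta .
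\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose first that $|V|\le t/2$. Let $m(y)=\Exp\{V\mid Y=y\}$. Then $m'(y)=\var(V\mid Y=y)\ge0$, and we write $\mmse=\Exp\,m'(Y)$.

The ratio of the standard Gaussian distribution function to its density is increasing. It is therefore at most $C_t=\sqrt{2\pi}\,e^{t^2/8}$ on $(-\infty,t/2]$. Averaging over $V$ gives $\Prob\{Y\le y\}\le C_t\,p_Y(y)$ for $y\le0$. In the same way, $\Prob\{Y\ge y\}\le C_t\,p_Y(y)$ for $y\ge0$. Consequently
\[
\Exp|m(Y)-m(0)|=\int_{-\infty}^0m'(y)\,\Prob\{Y\le y\}\,dy+\int_0^\infty m'(y)\,\Prob\{Y\ge y\}\,dy\le C_t\,\mmse .
\]
Since $|m(Y)-m(0)|\le t$, we get $\var(V)=\mmse+\var(m(Y))\le(1+tC_t)\,\mmse$. For $|x|\le t$ we have $x^2\le(2+t^2)(1-e^{-x^2/2})$. A variance is half the mean squared difference of two independent copies, so
\begin{equation}\label{e:var}
\var(V)\le\tfrac12(2+t^2)(1+tC_t)\,\Exp\,\chi(P_{V|Y}).
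\end{equation}
By translation, \eqref{e:var} holds whenever $V$ lies in an interval of length $t$.

For general $V$, let $\tilde V$ be $V$ plus independent noise uniform on $[-t/2,t/2]$, a device also used in \cite{OW}. Then
\[
I(V;Y)\le I(V;\tilde V)+I(V;Y\mid\tilde V)\le h(\tilde V)-\log t+\tfrac12\,\Exp\,\var(V\mid\tilde V).
\]
The Gaussian bound on $h(\tilde V)$ gives the first two terms of \eqref{e:scalar}. For the third, apply \eqref{e:var} conditionally on $\tilde V$, and note that $\Exp\,\chi(P_{V|Y,\tilde V})\le\delta$ by concavity.
\end{IEEEproof}

\subsection{The Worst-Off User}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{t:max}]
Let $n=K-1$ and $a=\log n$, and number the users $0,\dots,n$. Consider the channel
\begin{equation}
Y_j=aX_j+N_j\quad(1\le j\le n),\qquad Y_0=a\sqrt n\,X_0+a\sum_{j=1}^nX_j+N_0 .
\end{equation}
The corner point at which user $0$ is decoded last dominates the rates
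\[
R_0=\tfrac12\log(1+na^2),\qquad R_1=\dots=R_n=\tfrac12\log(1+a^2).
\]
Suppose that a signaling has $I_k\ge R_k-\Delta$ for all $k$. We may assume that $\Delta\le\log\log n$, since otherwise there is nothing to prove. All estimates below are uniform over such signalings. The idea is that user $0$ needs nearly all the other symbols to be resolved, which forces the other users to use coarse constellations.

Write $V_j=aX_j$, $\bV=(V_1,\dots,V_n)$ and $\bY'=(Y_1,\dots,Y_n)$, and define
\[
B=I(\bV;Y_0\mid\bY',X_0,Q)=h\Big(\sum_{j=1}^nV_j+N_0\,\Big|\,\bY',Q\Big)-h(N_0).
\]

\emph{Step 1: $B$ is small.} Given $Q$, the input $X_0$ is independent of $\bY'$. Also $\Exp\,\var(Y_0\mid Q)\le1+2na^2$. Hence
\[
I_0+B=I(X_0,\bV;Y_0\mid\bY',Q)\le\tfrac12\log(1+2na^2)\le R_0+1,
\]
so $B\le\Delta+1$. Conditional independence of the inputs also gives
\[
\sum_{j=1}^nI_j\le I(\bV;\bY\mid X_0,Q)=\sum_{j=1}^nI(V_j;Y_j\mid Q)+B .
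\]
Therefore
\begin{equation}\label{e:low}
R_1-\Delta\le\frac1n\sum_{j=1}^nI(V_j;Y_j\mid Q)+o(1).
\end{equation}

\emph{Step 2: Most posteriors have small spread.} We use Esseen's inequality \cite{Esseen}: if $V_1,\dots,V_n$ are independent and $V_j'$ is an independent copy of $V_j$, then
\[
\sup_x\Prob\Big\{x\le\sum_jV_j\le x+1\Big\}\le A_1\Big(\sum_j\Exp\min\{(V_j-V_j')^2,1\}\Big)^{-1/2}.
\]
Here and below, $A_1,A_2,A_3$ are absolute constants.

Given $(\bY',Q)$, the $V_j$ are independent with laws $\mu_j=P_{V_j|Y_j,Q}$. Let $\Xi=\sum_j\chi(\mu_j)$. Since $1-e^{-x^2/2}\le\min\{x^2,1\}$, the conditional probability that $\sum_jV_j$ lies in any given unit interval is at most $\min\{1,A_1\Xi^{-1/2}\}$. Summing over unit intervals bounds the conditional density of $\sum_jV_j+N_0$ by $A_2(1+\Xi)^{-1/2}$. Thus $B\ge\frac12\Exp\log(1+\Xi)-A_3$, and by Step~1
\begin{equation}\label{e:logXi}
\Exp\log(1+\Xi)=O(\log\log n).
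\end{equation}

Let $\delta_j(Q)=\Exp\{\chi(\mu_j)\mid Q\}$ and $s(Q)=\sum_j\delta_j(Q)$. Given $Q$, the variable $\Xi$ is a sum of independent terms in $[0,1]$, with mean $s(Q)$ and variance at most $s(Q)$. By Chebyshev's inequality, $\Prob\{\Xi\ge s(Q)/2\mid Q\}\ge\frac12$ whenever $s(Q)\ge8$. Fix $0<\gamma<1/4$. Then \eqref{e:logXi} implies
\[
\Prob\{s(Q)>n^\gamma\}=O\Big(\frac{\log\log n}{\log n}\Big).
\]
Draw an index $j$ uniformly from $\{1,\dots,n\}$, independently of $Q$. Call $(j,Q)$ \emph{good} if $\delta_j(Q)\le n^{2\gamma-1}$. When $s(Q)\le n^\gamma$, at most a fraction $n^{-\gamma}$ of the indices fail this test. The probability $\alpha$ that $(j,Q)$ is not good is therefore $O(\log\log n/\log n)$.

\emph{Step 3: Small spread costs rate.} Put $t^2=8(1-3\gamma)\log n$, $u(v)=\frac12\log(v+t^2/12)$ and $v=\var(V_j\mid Q)$. For a good pair the last term of \eqref{e:scalar} is $O(t^3n^{-\gamma})=o(1)$. The conditional mutual information between $V_j$ and $Y_j$ is then at most $u(v)-\log(t/\sqrt{2\pi e})+o(1)$. For any pair it is at most $\frac12\log(1+v)\le u(v)$, once $t^2\ge12$. Since $u$ is concave and increasing and $\Exp\,v\le a^2$,
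\[
\frac1n\sum_{j=1}^nI(V_j;Y_j\mid Q)\le u(a^2)-(1-\alpha)\log\frac t{\sqrt{2\pi e}}+o(1).
\]
Here $u(a^2)=R_1+o(1)$ because $t^2/a^2\to0$, and $\alpha\log t\to0$. Comparison with \eqref{e:low} yields
\[
\Delta\ge\frac12\log\frac{4(1-3\gamma)\log n}{\pi e}-o(1).
\]
As $\gamma$ can be arbitrarily small, the theorem follows.
\end{IEEEproof}

\section{Randomly Spread CDMA}\label{s:rand}

We prove Theorem~\ref{t:rand} by applying Gallager's multiple-access bound \cite{Gallager} within a single symbol interval. As in \cite{Polyanskiy}, a small fraction of the users is allowed to be in error.

Fix $0<\theta\le\frac12$. Constants denoted by $A$ or $A'$ depend only on $\beta$ and $\theta$. For $b\ge0$ let
\[
\omega(b)=\int_{|b-1|}^{\max(b,1)}\log x\,dx\ge-\min(b,1),\qquad
\mathsf F(b)=\tfrac12\min(b,1)\log\snr+\tfrac12\omega(b).
\]
Let $M=\lfloor\exp\{(\mathsf F(\beta)-2\theta)/\beta\}\rfloor$, which tends to infinity with $\snr$. The schedule $Q$ gives each user its own constellation of $M$ i.i.d.\ $\cN(0,1)$ points, and the user sends one of them with equal probabilities.

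\subsection{Determinants}

For $|T|=j\ge1$, Bartlett's decomposition shows that the product of the nonzero eigenvalues of $\bS_T^\top\bS_T$ is distributed as
\begin{equation}\label{e:bart}
\prod_{i=|j-L|+1}^{\max(j,L)}\frac{\snr}L\,\Omega_i,
\end{equation}
where the $\Omega_i$ are independent chi-square variables with $i$ degrees of freedom. The product of the eigenvalues is at most $e^{2f(T)}$. The formula for chi-square moments gives $\Exp\,\Omega_i^{-\theta/2}\le i^{-\theta/2}(1+A/i)$. Over the range in \eqref{e:bart}, $\sum_i\log(i/L)\ge L\,\omega(j/L)$. Hence
\begin{equation}\label{e:negmom}
\Exp\,e^{-\theta f(T)}\le(eK)^Ae^{-\theta L\mathsf F(j/L)} .
\end{equation}

In the other direction, $\log\det(\bI+\bS\bS^\top)\le\log\det(\bS\bS^\top)+\mathsf{tr}\{(\bS\bS^\top)^{-1}\}$. For large $L$ the trace has mean $L^2/(\snr\,(K-L-1))$. Together with \eqref{e:bart} and $\Exp\log\Omega_i\le\log i$, this gives
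\begin{equation}\label{e:cjup}
\limsup_{L\to\infty}\frac1L\Exp\,\Cj(\bS)\le\mathsf F(\beta)+\frac1{2(\beta-1)\snr}.
\end{equation}

\subsection{Symbol Errors}

With densities computed under standard Gaussian inputs, let
\[
\imath_T=\log\frac{p(\bY\mid\bX,\bS)}{p(\bY\mid\bX_{T^c},\bS)}=f(T)+\tfrac12\big(\|\tilde\bN\|^2-\|\bN\|^2\big),
\]
where $\tilde\bN=(\bI+\bS_T\bS_T^\top)^{-1/2}(\bS_T\bX_T+\bN)$. Condition on $\bS$ and use an eigenbasis of $\bS_T\bS_T^\top$. The last term becomes a sum of $\min(j,L)$ independent variables $\frac12(\tilde N^2-N^2)$, where $\tilde N$ and $N$ are jointly Gaussian with unit variances and some correlation $r$. Each satisfies
\begin{equation}\label{e:mgf}
\Exp\,e^{-\theta(\tilde N^2-N^2)/2}=\big(1-\theta^2(1-r^2)\big)^{-1/2}\le e^{\theta^2}.
\end{equation}

Fewer than $M^j$ candidate vectors differ from $\bX$ exactly on $T$. Given $(\bS,\bX,\bY)$, Markov's inequality shows that each has likelihood at least that of $\bX$ with probability at most $e^{-\imath_T}$. The set of users in error therefore equals $T$ with probability at most
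\[
\Exp\min\{1,M^je^{-\imath_T}\}\le M^{\theta j}\,\Exp\,e^{-\theta\imath_T}.
\]
Write $j=bL$ and let $h_2$ be the binary entropy function. There are at most $e^{\beta Lh_2(b/\beta)}$ sets of size $j$. By \eqref{e:negmom} and \eqref{e:mgf}, the probability of exactly $j$ errors is at most $(eK)^Ae^{-\theta L\mathcal E(b)}$, where
\begin{align*}
\mathcal E(b)&=\frac12\Big(\min(b,1)-\frac b\beta\Big)\log\snr+\mathcal E_0(b),\\
\mathcal E_0(b)&=\frac{\omega(b)}2-\frac{b\,\omega(\beta)}{2\beta}-\theta\min(b,1)+\frac{2\theta b}\beta-\frac\beta\theta\,h_2\Big(\frac b\beta\Big).
\end{align*}
The function $\mathcal E_0$ is continuous and does not depend on $\snr$. It satisfies $\mathcal E_0(\beta)=\theta$ and $\mathcal E_0(b)\ge-A'b\log(e\beta/b)$ on $(0,\beta]$.

Let $b_0=(\log\snr)^{-2}$. For large $\snr$, the function $\mathcal E$ is positive on $[b_0,\beta]$. Indeed, on $[b_0,1]$,
\[
\mathcal E(b)/b\ge\tfrac12(1-1/\beta)\log\snr-A'\log(e\beta/b_0)>0 .
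\]
In a fixed neighborhood of $\beta$ we have $\mathcal E\ge\mathcal E_0>0$, and on the rest of $[1,\beta]$ the term in $\log\snr$ dominates.

Thus the probability of more than $b_0L$ errors vanishes as $L\to\infty$. By symmetry, each user has symbol error probability at most $b_0$ for large $L$. Fano's inequality gives
\[
I(X_k;\hat X_k\mid Q,\bS)\ge(1-b_0)\log M-h_2(b_0).
\]
As $\snr\to\infty$, we have $b_0\log M\to0$ and $\beta\log M=\mathsf F(\beta)-2\theta-o(1)$. In view of \eqref{e:cjup}, the limiting loss per chip is at most $2\theta+o(1)$. The loss is nonnegative, so letting $\theta$ decrease to zero slowly enough with $\snr$ proves Theorem~\ref{t:rand}.

\section{Complex-valued Channels}\label{s:cx}

Let $\bS$ be complex, let the noise be circularly symmetric with identity covariance, and require $\Exp|X_k|^2\le1$. After scaling by $\sqrt2$, the real and imaginary parts form a channel \eqref{e:ch} with $2K$ users and $2L$ dimensions, and with the same sum capacity. Each corner point of the complex channel comes from a real corner point at which the two parts of every user are adjacent in the ordering.

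The two parts are independent given $Q$, so the mutual information of a complex user is at least the sum of those of its parts. Theorems~\ref{t:avg} and \ref{t:sum}(a) therefore bound the total loss at any point of the capacity region by $2K\log3$, and the loss in sum capacity by $2\min(K,L)\log5$.

\section{Conclusion}\label{s:end}

The unbounded loss of separate decoding seen with Gaussian inputs is caused by the inputs. When the constellations are adapted to the channel matrix, hard decisions and independent decoders come within a constant per user, on average, of any point of the capacity region. They also come within a constant per dimension of the sum capacity. The loss cannot always be shared evenly, and the best guarantee to every user is $\frac12\log\frac{4\log K}{\pi e}+o(1)$.

Two questions remain open. The constants $\log3$ and $\log5$ are not claimed to be the best possible, and our lower bound $c_0$ is not explicit. Also, Theorem~\ref{t:avg} is an existence result: we give no efficient way to compute its spacings or its decisions. Proposition~\ref{p:dfe} achieves a loss of order $\log\log K$ per user in polynomial time. We do not know whether a polynomial-time detector can achieve a constant average loss for every matrix.

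\end{document}
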